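# Deterministic p-value Adjustment of the Rand Index, Faster than Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The p-value adjusted Rand Index (PMI₂) is evaluated either by a normal approximation without error control or by sampling, where an error $\varepsilon$ costs $\varepsilon^{-2}$ samples. We show that the cost of precision is far lower. For arbitrary clusterings of $N$ points and $d=\log(N/\varepsilon)$, a deterministic algorithm computes the entire null distribution of the Rand Index with error $\varepsilon$ in time $\exp(O(\sqrt{d\log N}+\sqrt d\log d))$. This is at most $\mathrm{poly}(N)\,\varepsilon^{-\delta}$ for every fixed $\delta>0$. Under the Exponential Time Hypothesis, the power $1/2$ of $d$ cannot be lowered. As a consequence, we obtain a deterministic polynomial-time clustering comparison measure that is strictly monotonous and whose type II bias is, up to any inverse polynomial, no larger than the largest atom of the null distributions.

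## 1 Introduction

Clustering algorithms are often selected by their agreement with a reference clustering. The Adjusted Rand Index [14] removes the expected chance agreement from this score, but it still prefers some cluster sizes when several candidates compete (type II bias). Standardization reduces this preference [20] at the price of monotonicity [11]. Klede et al. [15] proposed to use the permutation p-value itself, the PMI₂, in order to be monotonous, unbiased, and fast at once.

The obstacle is computation. Klede et al. regard exact evaluation as intractable and offer two substitutes. Their normal approximation loses the theoretical guarantees. Their Monte Carlo estimate needs $\varepsilon^{-2}$ samples for error $\varepsilon$, and good clusterings have p-values too small for sampling to resolve.

The same obstacle is familiar from exact tests for contingency tables. Dynamic programming in the style of the network algorithm [18] takes time $N^{O(k)}$ when one side has $k$ clusters, and $\exp(O(\sqrt N))$ in general. Recent work accelerates exact enumeration [23] or samples rare events [10]. For general quadratic statistics of $n$ independent bits, De et al. [7] derandomize sampling in time $\mathrm{poly}(n,2^{\mathrm{poly}(1/\varepsilon)})$. We know of no earlier deterministic algorithm for the PMI₂ that is polynomial in $N$ and $1/\varepsilon$.

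This work gives such an algorithm, with no assumption on the number or sizes of the clusters. It computes $d$ digits in time exponential in about $\sqrt d$, whereas sampling is exponential in $d$ (Theorem 3.1). We prove that the square root is optimal under the Exponential Time Hypothesis (Theorem 4.1). We then construct a polynomial-time measure that is strictly monotonous and nearly unbiased (Theorem 5.1). The results are theoretical, and we have not optimized the degree of the polynomial.

## 2 The permutation model

Let $A,B$ be clusterings of $N\ge2$ points, with cluster sizes $a_1\ge\dots\ge a_{k_A}$ and $b_1\ge\dots\ge b_{k_B}$. For a uniform permutation $\sigma$, put

$$n_{ij}=|\sigma(A_i)\cap B_j|,\qquad T=\sum_{ij}\binom{n_{ij}}2 .$$

A table with these margins has probability $\prod a_i!\prod b_j!/(N!\prod n_{ij}!)$. We call its rows and columns *lines*.

**Definition 2.1** (p-value adjusted Rand Index [15])**.** Let $T_0$ be the value of $T$ at the identity. Then
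$$\mathrm{PMI}_2(A,B)=\mathbb P(T<T_0)+\tfrac12\mathbb P(T=T_0).$$

For fixed cluster sizes, the Rand, Jaccard, Dice and Wallace indices all increase with $T$. They therefore share this p-value.

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and

$$\mu_{ij}=\frac{a_ib_j}N,\qquad \ell_{ij}=\frac{(a_i-1)(b_j-1)}N,\qquad \chi_{ij}=\mathbf 1\{a_i,b_j\ge2\}.$$

A hypergeometric or Poisson variable $n$ with mean $\mu$ satisfies the standard bounds (see [13])

$$\mathbb E\binom nk\le\frac{\mu^k}{k!},\qquad \mathbb Ee^{y(n-\mu)}\le e^{\mu(e^y-1-y)},\qquad \mathbb P(|n-\mu|\ge x)\le2e^{-x^2/(2\mu+x)}.\tag{1}$$

We control the dependence between cells with a Brascamp–Lieb inequality. It is an instance of the semigroup method of Carlen et al. [6] and Barthe et al. [1], and Appendix A contains the short proof.

**Lemma 2.2.** Let $\sigma$ be a uniform bijection between two finite sets, and let $P_u\times Q_u$ be disjoint rectangles. If $F_u\ge0$ depends only on the part of the graph of $\sigma$ inside $P_u\times Q_u$, then
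$$\mathbb E\prod_uF_u\le\prod_u(\mathbb EF_u^4)^{1/4}.$$

## 3 Approximation and runtime

**Theorem 3.1.** Given the cluster sizes and $0<\varepsilon\le1/2$, a deterministic algorithm computes numbers $\hat p(x)$ with $\sum_x|\hat p(x)-\mathbb P(T=x)|\le\varepsilon$ in

$$\exp\Big(O\big(\sqrt{d\log N}+\sqrt d\log d\big)\Big)\tag{2}$$

bit operations, where $d=\log(N/\varepsilon)$. In particular, for every $0<\delta<1$, the PMI₂ can be computed with error $\varepsilon$ in time $O_\delta(N^{C/\delta}\varepsilon^{-\delta})$.

The second statement follows from (2) by the AM–GM inequality. By doubling $d$ until the estimate is large enough, one also obtains $p=1-\mathrm{PMI}_2$ with *relative* error $\eta$ in time (2), with $d=\log(N/(\eta p))$.

Like Pagano and Tritchler [19], we invert the characteristic function

$$\varphi(t)=\mathbb Ee^{\mathrm itT}=\mathbb E\prod_{ij}w(n_{ij}),\qquad w(n)=e^{\mathrm it\binom n2}.$$

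From now on let $d=\lceil C\log(N/\varepsilon)\rceil$ with $C$ large. Since $0\le T<N^2$, it suffices to approximate $\varphi(t)$ within $e^{-d}$ at the multiples of $2\pi/N^2$. Fix such a $t$ with $0<|t|\le\pi$.

We show that either $0$ is a valid answer, or the table splits into three parts. A few lines are treated exactly, $O(\sqrt d)$ further lines are described by short exponential sums, and the remainder is described by a polynomial of low degree.

### 3.1 Approximating the cell weights

**Definition 3.2** (Tame cell)**.** A cell is *tame* if $|t|\mu_{ij}\le c_0$, where $c_0$ is a sufficiently small absolute constant.

On tame cells we truncate a Taylor series in an auxiliary variable $s$, in the spirit of Barvinok's interpolation method [3]. The obvious deformation $e^{\mathrm ist\binom n2}$ grows too fast for complex $s$, so we modify its Newton series. Let $\Delta$ be the forward difference in $n$, and let $\Lambda=\max(2,\lceil1/(100|t|)\rceil)$. Define

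$$w_s(n)=\sum_{k=0}^N\beta_k(s)\binom nk,\qquad
\beta_k(s)=\begin{cases}\Delta^ke^{\mathrm ist\binom n2}\big|_{n=0},&k<\Lambda,\\[2pt] s^k\,\Delta^kw(0),&k\ge\Lambda.\end{cases}$$

Then $w_1=w$ on $\{0,\dots,N\}$, $\beta_0=1$ and $\beta_1=0$. Moreover, $s^{\lceil k/2\rceil}$ divides $\beta_k$, because $\Delta^k$ annihilates polynomials of degree below $k$.

**Lemma 3.3.** Consider a set of tame cells and real numbers $\gamma_{ij}$ with $|t\gamma_{ij}|\le1$. With sums and products over this set, put

$$\kappa_{ij}(n)=\gamma_{ij}(n-\mu_{ij})+\mathbb E\binom{n_{ij}}2,\qquad F(s)=\prod w_s(n_{ij})\,e^{\mathrm i(1-s)t\kappa_{ij}(n_{ij})}.$$

Let $F^{[m]}$ be the Taylor polynomial of $F$ of degree $m\ge1$ about $s=0$, evaluated at $s=1$. Then

$$\mathbb E\Big|\prod w(n_{ij})-F^{[m]}\Big|\le2^{-m}\exp\Big(Ct^2\sum\big(\chi_{ij}\mu_{ij}^2+\mu_{ij}(\gamma_{ij}-\ell_{ij})^2\big)\Big).$$

Furthermore, $F^{[m]}$ equals $e^{\mathrm it\sum\gamma_{ij}n_{ij}}$ times a polynomial in the $n_{ij}$ of degree at most $2m$, whose coefficients have absolute sum $N^{O(m)}$.

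The cost of the other cells depends on rational approximations of $t/2\pi$. Writing $\|\cdot\|$ for the distance to the nearest integer, put

$$R(\mu)=\min_{q\in\{1,2,\dots\}}\big(q+\mu\|qt/2\pi\|\big).$$

This function is nondecreasing, and $1\le R(\mu)\le1+\mu/2$. Let $\mathrm{Po}_\mu(n)$ denote the Poisson probability, which is zero for $n<0$.

**Lemma 3.4.** For $D\ge3$ one can construct a sum $\sum_lz_le^{\mathrm iy_ln}$, with real $y_l$ and at most $D^CR(\mu)$ terms, that approximates $\mathrm{Po}_\mu(n)w(n)$ within $e^{-D}$ for all integers $n$ with $|n-\mu|\le D\sqrt{1+\mu}$.

Both lemmas are proved in Appendix B.

### 3.2 Frequencies that matter

The next two lemmas show that $\varphi(t)$ is negligible whenever these approximations would be expensive. Their proofs are in Appendix C.

**Lemma 3.5.** For all $|t|\le\pi$,
$$|\varphi(t)|\le e^{-c\Psi(t)},\qquad\text{where }\Psi(t)=\sum_{i,j\ge9}\chi_{ij}\min(1,t^2\mu_{ij}^2).$$

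For a rectangle of cells $I\times J$, let $\bar a=\sum_Ia_i^2/\sum_Ia_i$, define $\bar b$ likewise, and put

$$\Gamma(I,J)=t^2\sum_{I\times J}\mu_{ij}\frac{(a_i-\bar a)^2(b_j-\bar b)^2}{N^2}.$$

**Lemma 3.6.** Suppose that $|\varphi(t)|>e^{-d}$.

(a) Every rectangle of tame cells with indices at least $9$ satisfies $\Gamma(I,J)\le Cd\log N$.

(b) The sum of $\log R(\mu_{2g,2l})$ over all $(g,l)$ with $R(\mu_{2g,2l})\ge d^2$ is at most $Cd$.

### 3.3 The algorithm

*Proof of Theorem 3.1.* Let $K=\lceil\sqrt{d/\log N}\rceil+\max(9,\lceil\pi/c_0\rceil)$. If $\min(k_A,k_B)\le K$, dynamic programming over partial line sums computes $\varphi(t)$ in time $N^{O(K)}\mathrm{poly}(d)$, which is within (2). Assume otherwise. Index ranges below are restricted to existing lines.

**Step 1. Partition of the table.** We test the bound $\Psi(t)\le C_1d$ that Lemma 3.5 gives when $|\varphi(t)|>e^{-d}$. If it fails, we output $0$.

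A cell with $i,j>K$ and $\chi_{ij}=0$ has $\mu_{ij}\le1/K$ and is tame. If a cell with $i,j>K$ is not tame, then no cell of $(K,i]\times(K,j]$ is tame, so $(i-K)(j-K)c_0^2\le C_1d$. Put

$$H=K+\lceil\sqrt{C_1d}/c_0\rceil=O(\sqrt d),\qquad M=H+\lceil C_1d/c_0^2\rceil=O(d).$$

Then the three disjoint rectangles

$$(H,\infty)\times(H,\infty),\qquad(K,H]\times(M,\infty),\qquad(M,\infty)\times(K,H]$$

consist of tame cells. We test Lemma 3.6(a) for them, test Lemma 3.6(b), and output $0$ if a test fails.

A line is *top* if its index is at most $K+1$, *middle* if its index lies in $(K+1,H]$, and *light* otherwise. The *core* consists of the cells with $K<i,j\le M$ and $\min(i,j)\le H$. Every cell lies in a rectangle, lies in the core, or has an index at most $K$.

The *pivot* of a middle row $i$ is the cell $(i,K+1)$, and that of a middle column $j$ is $(K+1,j)$. Each middle line contains exactly one pivot, and its mean $\mu_*$ is the largest among the core cells of that line.

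**Step 2. The rectangles.** In each rectangle choose $\gamma_{ij}=\ell_{ij}-(a_i-\bar a)(b_j-\bar b)/N$. This is a function of $i$ plus a function of $j$, and $|t\gamma_{ij}|\le2c_0$. By Lemma 3.3 and the tests, some

$$m=O(d\log N)$$

allows us to replace the product of $w$ over the three rectangles by $F^{[m]}$, with error at most $e^{-d}/4$. On all arrays with entries in $[0,N]$ we have $|F^{[m]}|\le N^{O(m)}=e^{O(d^3)}$.

**Step 3. The pivots.** Let $D=Cd^3$ with $C$ large. We impose two *window conditions*:

- Each core cell other than a pivot is within $D\sqrt{1+\mu_{ij}}$ of its mean.
- In each middle line, the sum of the cells outside the core is within $MD\sqrt{1+\mu_*}$ of its mean.

Both hold if all core cells are within $D\sqrt{1+\mu_{ij}}$ of their means. By (1), imposing them costs at most $2M^2e^{-D/2}N^{O(m)}\le e^{-d}/4$.

The random table has the law of independent Poisson variables with means $\mu_{ij}$, conditioned on all line sums. The conditioning event has probability

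$$Z=\frac{\prod_i\mathrm{Po}_{a_i}(a_i)\prod_j\mathrm{Po}_{b_j}(b_j)}{\mathrm{Po}_N(N)},$$

because row sums and column sums are independent given the total. We write our expectation as $Z^{-1}$ times a Poisson-weighted sum over the non-pivot entries, each in $\{0,\dots,N\}$. A pivot is determined by the sum of its middle line, and a negative pivot has weight zero.

The window conditions put each pivot within $2MD\sqrt{1+\mu_*}$ of its mean. We replace its weight $\mathrm{Po}_{\mu_*}(n)w(n)$ by the sum from Lemma 3.4 with parameter $2MD$. No pivot lies in a light line, so the error is at most

$$4He^{-D}N^{O(m)}Z_{\rm light}/Z,\tag{3}$$

where $Z_{\rm light}$ is the Poisson probability that all light lines have the correct sums.

To bound it, let $Z_r$ and $Z_c$ be the corresponding probabilities for light rows and for light columns alone. Put $a=\sum_{i\le H}a_i$ and $b=\sum_{j\le H}b_j$. Conditioning on the total gives

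$$Z_{\rm light}=Z_rZ_c\sum_{x\ge-N}\frac{\mathrm{Po}_a(a+x)\,\mathrm{Po}_b(b+x)}{\mathrm{Po}_N(N+x)}\le\frac{Z_rZ_c}{\mathrm{Po}_N(N)}.$$

The inequality holds because $\mathrm{Po}_a(a+x)/\mathrm{Po}_N(N+x)$ is largest at $x=0$, as consecutive ratios show. Since $\mathrm{Po}_k(k)\ge1/(3\sqrt k)$, we get $Z_{\rm light}/Z\le(3\sqrt N)^{2H}$. Hence (3) is at most $e^{-d}/4$.

**Step 4. Expansion.** In every array under consideration, the sum of a top line differs from its target by less than $2N^3$. We express each top-line constraint as an average over the characters modulo $2N^3$, and we multiply out the pivot sums. The number of resulting terms is at most

$$(2N^3)^{2K+2}\prod_{\rm pivots}d^CR(\mu_*).\tag{4}$$

For a middle row $i$ and every $l\le K/2$, we have $R(\mu_{i,K+1})\le R(\mu_{2\lfloor i/2\rfloor,2l})$. The same holds for columns. By the test of Lemma 3.6(b), the pivots with $R(\mu_*)\ge d^2$ therefore contribute $O(d/K)$ to $\sum\log R(\mu_*)$. The logarithm of (4) is

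$$O(K\log N+d/K+H\log d)=O\big(\sqrt{d\log N}+\sqrt d\log d\big).$$

**Step 5. Evaluation of one term.** We work with $F(s)$ modulo $s^{m+1}$ and set $s=1$ at the end. After substituting for the pivots, the exponentials from Step 4 contribute a constant and a factor of the form $(z_iz_j')^{n_{ij}}$ for each remaining cell. Inside a rectangle, the factors $\mu_{ij}^{n_{ij}}$ and $e^{\mathrm i(1-s)t\gamma_{ij}n_{ij}}$ have this form too.

The only constraints that involve several cells are the sums of the light lines and the second window condition for the middle lines. A cell outside the rectangles occurs in at most one of them. We sum these cells out by one-dimensional convolutions. What remains is the weight $\prod w_s(n_{ij})/n_{ij}!$ on the rectangles, multiplied for each line by a known function of that line's sums inside the rectangles. Each rectangle lies within light rows or within light columns, so its total is at most $N$.

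We separate rows from columns by a classical symmetric function expansion (compare [2]). Define $\rho_k(s)$ and polynomials $h_r(u_1,u_2,\dots)$ by

$$\sum_nw_s(n)\frac{z^n}{n!}=e^z\sum_k\beta_k\frac{z^k}{k!}=\exp\sum_{k\ge1}\rho_kz^k,\qquad\sum_rh_r(u)z^r=\exp\sum_{k\ge1}u_kz^k.$$

Then $\rho_1=1$, and $s^{\lceil k/2\rceil}$ divides $\rho_k$ for $k\ge2$. The generating function of a rectangle is $\exp\sum_k\rho_k(\sum_ix_i^k)(\sum_jy_j^k)$. Extracting the coefficient for row sums $r_i$ and column sums $r_j'$ gives

$$\sum_{(n_{ij})}\prod_{ij}\frac{w_s(n_{ij})}{n_{ij}!}=\sum_\lambda\Big(\prod_k\lambda_k!\,\rho_k^{\lambda_k}\Big)\Big([u^\lambda]\prod_ih_{r_i}(u)\Big)\Big([u^\lambda]\prod_jh_{r_j'}(u)\Big).\tag{5}$$

Only exponent vectors with $\lambda_1\le N$ and $\sum_{k\ge2}k\lambda_k\le2m$ contribute. They form a downward closed set. Its size is $Ne^{O(\sqrt m)}$, since an integer $k$ has $e^{O(\sqrt k)}$ partitions.

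We use one family of variables $u$ per rectangle. For each line, we sum its known function against the corresponding polynomials $h_r$, which yields one polynomial per line. We multiply the row polynomials, multiply the column polynomials, and discard irrelevant monomials after each multiplication. Pairing the two products by (5) evaluates the term with $N^{O(1)}e^{O(\sqrt m)}=e^{O(\sqrt{d\log N})}$ operations.

Finally, all inputs to these sums and products are values of elementary functions. The formal degree is $\mathrm{poly}(N,d)$, and the same computation on absolute values stays below $e^{\mathrm{poly}(N,d)}$. Thus $\mathrm{poly}(N,d)$ bits keep the rounding error below $e^{-d}/4$. The tests need only constant accuracy, after enlarging their constants. Together with Step 4, this proves (2). ☐

## 4 A matching lower bound

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables has no deterministic algorithm with runtime $e^{cn}$.

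**Theorem 4.1.** Computing the PMI₂ exactly is #P-hard. Under ETH, there is no $\delta>0$ for which a deterministic algorithm approximates it within $\varepsilon$ in time $\exp(d^{1/2-\delta}(\log N)^{O(1)})$, where $d=\log(N/\varepsilon)$.

Extreme tables are known to encode packing problems [16]. Here the encoding must use only slightly more than $n^2$ points for an instance of size $n$. We achieve this by embedding the instance in a high-dimensional grid, as in [17], and applying Behrend's convexity idea [4].

*Proof of Theorem 4.1.* Counting the perfect matchings of a bipartite graph with $n$ edges is #P-hard [21]. Under ETH it cannot be done in time $\exp(o(n/\log n))$ [8, Theorem 1.3(ii)].

We may assume maximum degree three. Indeed, replacing a vertex by a path with two edges, and distributing its edges between the two ends, preserves the count. We may also assume that one perfect matching is known. Perfect matchings correspond to orientations with prescribed in-degrees $f(v)$, namely $1$ on the left and $\deg v-1$ on the right. Subdividing edges by vertices with $f(v)=1$ preserves the number of these orientations.

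Fix an integer $h$ and place the vertices at distinct points of $\{1,\dots,L\}^h$, with $L=O(n^{1/h})$. The edges split into three matchings, each of which extends to a permutation of the grid. Every such permutation is a product of $2h-1$ permutations that each change only one fixed coordinate [5]. To see this, join each starting line in the last direction to the target lines of its points, and edge-color this $L$-regular bipartite multigraph with $L$ colors. Move each point to the layer given by its color, recurse within the layers, and correct the last coordinate.

Subdivide the edges along these routes into unit steps. Adjacent vertices now have positions $x_v$ at distance one, and each grid point hosts $O(L)$ vertices. Number the vertices at each point by distinct positive integers $y_v=O(L)$ whose parity is that of the coordinate sum of $x_v$.

Encode $(x_v,|x_v|^2,y_v,y_v^2)$ as a mixed-radix integer $z_v=O(L^{h+5})$, with each radix larger than twice the largest digit in its place. Suppose that $uv$ is an edge and $z_{u'}+z_{v'}=z_u+z_v$. The parallelogram law gives $|x_{u'}-x_{v'}|=1$, and hence $\{x_{u'},x_{v'}\}=\{x_u,x_v\}$. Also $\{y_{u'},y_{v'}\}=\{y_u,y_v\}$. Parity matches the numbers to the positions, so $\{u',v'\}=\{u,v\}$.

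Put $X_v=2z_v+10\max_uz_u$. For each edge $uv$, create a bin of size $X_u+X_v+1$. For each vertex, create $f(v)$ items of size $X_v+1$ and $\deg v-f(v)$ items of size $X_v$. In an exact packing, every bin receives two items, one from each endpoint, and exactly one of them has odd size. Orienting each edge towards its odd item shows that the number of packings is the number of perfect matchings times $\prod_vf(v)!\,(\deg v-f(v))!$.

Let the bins be the clusters of $A$ and the items the clusters of $B$, arranged according to the known packing. Then $T\le T_0$, with equality exactly when the table is a packing. Therefore

$$1-\mathrm{PMI}_2(A,B)=\#\{\text{packings}\}\cdot\frac{\prod_ia_i!}{2\,N!}.$$

An approximation with $\varepsilon=1/(8N!)$ determines the count. Here $N=O(L^{2h+6})=O(n^{2+6/h})$ and $d=O(N\log N)$. This proves #P-hardness. For $h$ large in terms of $\delta$, the supposed algorithm would run in time $\exp(o(n/\log n))$. ☐

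## 5 Monotonicity and type II bias

A *perfect merge* joins two clusters of $B$ that lie in one cluster of $A$. A *perfect split* divides a cluster of $B$ without separating points that share a cluster of $A$. A measure is *monotonous* if both operations strictly increase it [11].

A distribution of clusterings is *element-symmetric* if it is invariant under permutations of the points. For independent $B,B'$ from two such distributions, the *type II bias* of a measure $V$ is

$$\big|\mathbb E\,\theta(V(A,B)-V(A,B'))-\tfrac12\big|,$$

where $\theta$ is the Heaviside function with $\theta(0)=1/2$ [15].

A monotonous measure cannot always have zero bias. Let $B'$ consist of singletons, and let $B$ join one uniformly random pair. Monotonicity ranks $B$ above $B'$ if the pair shares a cluster of $A$, and below it otherwise. For $A=\{\{1,4\},\{2,3\}\}$ the expectation is therefore $1/3$. So Proposition 3.1 and Theorem 4.3 of [15] cannot both hold as stated, and we use neither. The next result shows that only the atoms of $T$ stand in the way.

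For $u\in[0,1]$, let $P_u=\mathbb P(T<T_0)+u\,\mathbb P(T=T_0)$. Fix $k\ge1$ and put $\eta=N^{-k}$. Let $\hat P_u$ be the estimate from Theorem 3.1 with $\varepsilon=\eta/N^2$, where the two size lists are supplied in lexicographic order. With RI the Rand Index, define

$$V_u(A,B)=\hat P_u+\eta\,\mathrm{RI}(A,B).$$

**Theorem 5.1.** For each fixed $u$, the measure $V_u$ is deterministic, symmetric, invariant under relabeling the points, monotonous, and computable in polynomial time. Moreover:

(a) $V_{1/2}$ is within $2\eta$ of the PMI₂, and its mean under every element-symmetric distribution is within $2\eta$ of $1/2$.

(b) If each candidate receives an independent uniform $u$, the type II bias is at most $4\eta$.

(c) The type II bias of $V_{1/2}$ is at most $4\eta+\alpha$, where $\alpha$ is the largest atom of $T$ over the cluster sizes that occur. For $k_A,k_B\ge2$,
$$\max_x\mathbb P(T=x)\le C\big(\mu_{22}+\Psi(1)\big)^{-1/2}.$$

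*Proof of Theorem 5.1.* The difference $T_0-T$ is a sum over the pairs joined by $B$. Each pair contributes its indicator of being joined by $A$, minus its indicator of being joined by $\sigma(A)$. A perfect merge adds nonnegative terms, and a perfect split removes nonpositive ones. Hence $P_u$ does not decrease. The RI increases by at least $\binom N2^{-1}>2/N^2$, which outweighs the two approximation errors. The other structural properties hold by construction.

We have $|V_u-P_u|\le2\eta$. For uniform $U$ and element-symmetric $B$, the randomized p-value $P_U$ is uniform on $[0,1]$, which gives (a). Perturbing two independent uniform variables by at most $r$ each creates a bias of at most $2r$. This gives (b). It also gives the first claim of (c), since $|V_{1/2}-P_U|\le2\eta+\alpha/2$.

Fourier inversion and Lemma 3.5 bound every atom by $C\Psi(1)^{-1/2}$, since $\Psi(t)\ge t^2\Psi(1)/\pi^2$. For the other bound, condition on all cells outside the upper left $2\times2$ block. Then $T$ is a strictly convex function of $n_{22}$. As in Appendix C.3, the conditional atoms of $n_{22}$ are $O(\mu_{22}^{-1/2})$ outside an event of probability $Ce^{-c\mu_{22}}$. ☐

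For example, the bias of $V_{1/2}$ is $O(N^{-1/2})$ whenever all clusterings involved have two clusters of size at least $cN$.

## 6 Conclusion and outlook

Table 1 compares the available ways to evaluate the PMI₂. Randomness is unnecessary for this task, and under ETH the exponent of the runtime grows like the square root of the number of digits, up to lower-order factors.

Table 1: Methods for the PMI₂ with arbitrary cluster sizes.

| Method | Deterministic | Error | Runtime |
|---|---|---|---|
| Normal approximation [15] | ✓ | not tunable | $O(k_Ak_B)$ |
| Monte Carlo [15] | ✗ | standard error $\varepsilon$ | $O(N\varepsilon^{-2})$ |
| Dynamic programming | ✓ | $0$ | $\exp(O(\sqrt N))$ |
| Theorem 3.1 | ✓ | $\varepsilon$ | $O_\delta(N^{C/\delta}\varepsilon^{-\delta})$ |

The constants in our analysis are large, and a practical implementation remains open. The proof also uses that $T$ is an integer-valued quadratic. We do not know whether the same runtime is possible for the mutual information or for Fisher's exact test.

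## References

[1] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*, 2011.

[2] A. Barvinok. Low rank approximations of symmetric polynomials and asymptotic counting of contingency tables. arXiv:math/0503170, 2005.

[3] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.

[5] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[6] E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 13, 2006.

[7] A. De, I. Diakonikolas, and R. A. Servedio. Deterministic approximate counting for degree-2 polynomial threshold functions. arXiv:1311.7105, 2013.

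[8] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Trans. Algorithms*, 10, 2014.

[9] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.

[10] N. Golikov, V. Sukhov, G. Korotkevich, and A. Sergushichev. Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853, 2026.

[11] M. Gösgens, A. Tikhonov, and L. Prokhorenkova. Systematic analysis of cluster similarity indices: How to validate validation measures. *ICML*, 2021.

[12] B. Green and T. Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.*, 175, 2012.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

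[14] L. Hubert and P. Arabie. Comparing partitions. *J. Classification*, 2, 1985.

[15] K. Klede, T. Altstidl, D. Zanca, and B. Eskofier. p-value adjustment for monotonous, unbiased, and fast clustering comparison. *NeurIPS*, 2023.

[16] M. Kovačević, I. Stanojević, and V. Šenk. On the entropy of couplings. *Inform. and Comput.*, 242, 2015.

[17] D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality. *SoCG*, 2014.

[18] C. R. Mehta and N. R. Patel. A network algorithm for performing Fisher's exact test in r × c contingency tables. *J. Amer. Statist. Assoc.*, 78, 1983.

[19] M. Pagano and D. Tritchler. On obtaining permutation distributions in polynomial time. *J. Amer. Statist. Assoc.*, 78, 1983.

[20] S. Romano, X. V. Nguyen, J. Bailey, and K. Verspoor. Adjusting for chance clustering comparison measures. *J. Mach. Learn. Res.*, 17, 2016.

[21] L. G. Valiant. The complexity of computing the permanent. *Theoret. Comput. Sci.*, 8, 1979.

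[22] V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.*, 27, 1982.

[23] Fast exact p-values for tests on counts. arXiv:2612.32871, 2026.

# Appendix

## A The correlation inequality

*Proof of Lemma 2.2.* By continuity we may assume $F_u>0$. Let $\mathcal Lf(\sigma)=\sum_\tau(f(\sigma\tau)-f(\sigma))$, summed over all transpositions. A function depends only on $P_u\times Q_u$ exactly when it is invariant under permutations of the arguments outside $P_u$ and of the values outside $Q_u$. The operator $\mathcal L$ commutes with both actions. Hence $f_u=e^{r\mathcal L}F_u^4$ depends only on that rectangle for all $r\ge0$.

Put $G=\prod_uf_u^{1/4}$. A transposition changes four entries of the permutation matrix, and therefore at most four of the $f_u$. By the AM–GM inequality,

$$\frac{G(\sigma\tau)}{G(\sigma)}-1\le\frac14\sum_u\Big(\frac{f_u(\sigma\tau)}{f_u(\sigma)}-1\Big).$$

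Summing over $\tau$ gives $\mathcal LG\le\partial_rG$, so $\mathbb EG$ is nondecreasing in $r$. Its value at $r=0$ and its limit as $r\to\infty$ are the two sides of the claim. ☐

## B Approximating the cell weights

*Proof of Lemma 3.3.* Fix one cell, drop its indices, and let $|s|\le2$. Put $G=w_s(n)e^{-\mathrm ist\kappa(n)}$ and $\tau=\operatorname{Re}(\mathrm ist)$. We claim that

$$\mathbb E|G|^4\le\exp\big(Ct^2(\chi\mu^2+\mu(\gamma-\ell)^2)\big).\tag{6}$$

If $\chi=0$, then $n\le1$, $\ell=0$ and $|G|=e^{-\tau\gamma(n-\mu)}$, so (1) gives (6).

If $\chi=1$, write $G=G_0e^{-\mathrm ist(\gamma-\mu)(n-\mu)}$, where $G_0$ corresponds to $\gamma=\mu$. Here $0\le\mu-\ell\le\min(\mu,2)$, so $\mu(\mu-\ell)^2\le2\mu^2$. By Cauchy–Schwarz and (1), it suffices to prove $\mathbb E|G_0|^8\le1+Ct^2\mu^2$.

Put $y=n-\mu$ and $X=(y^2-y-\operatorname{Var}n)/2$, so that $\mathbb EX=0$. For $n<\Lambda$, Newton's formula gives $G_0=e^{\mathrm istX}$. For all $k$ we have $|\beta_k|\le6^k$, and hence $|w_s(n)|\le7^n$. Also $\mu\le100c_0\Lambda$. It follows that

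$$|G_0|^8\le1+8\tau X+Ct^2X^2e^{16|tX|}\mathbf 1_{n<\Lambda}+C^n\mathbf 1_{n\ge\Lambda},$$

with constants independent of small $c_0$. By (1) and $\Lambda\ge2$, the last term has mean at most

$$\sum_{k\ge\Lambda}(3C\mu/\Lambda)^k=O(\mu^2/\Lambda^2)=O(t^2\mu^2).$$

It remains to show $\mathbb E[X^2e^{16|tX|};\,n<\Lambda]=O(\mu^2)$.

*Case 1. $\mu\le1$.* Since $0\le\mu-\operatorname{Var}n\le\mu^2$, we have $|X|\le\mu^2$ at $n=0$ and $|X|\le\mu$ at $n=1$. For $2\le n<\Lambda$ we have $|X|\le n^2$ and $16|tX|\le n$. Summing against $\mathbb P(n=k)\le\mu^k/k!$ gives the bound.

*Case 2. $\mu>1$.* Now $|X|\le y^2/2+\mu$, and (1) gives $\mathbb EX^4=O(\mu^4)$. Moreover $2\mu\le\Lambda\le1/(50|t|)$, so $\mathbb P(|y|\ge x)\le2e^{-25|t|x^2}$ for $0\le x\le\Lambda$. Hence
$$\mathbb E[e^{32|tX|};n<\Lambda]\le C\,\mathbb E[e^{16|t|y^2};|y|\le\Lambda]=O(1),$$
and Cauchy–Schwarz gives the bound.

This proves (6). Lemma 2.2 now bounds $\mathbb E|F(s)|$ on $|s|=2$ by the exponential in the statement. The function $F$ is entire, so by Cauchy's formula its $l$-th coefficient has mean modulus at most $2^{-l}$ times that exponential. Summing over $l>m$ proves the error bound.

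Finally, $G$ has constant term $1$. Its coefficient of $s^l$ is a polynomial in $n$ of degree at most $2l$, with absolute coefficient sum $N^{O(l)}$, because only $k\le\min(2l,N)$ contribute to $w_s$. Multiplying over at most $N^2$ cells preserves both bounds. ☐

*Proof of Lemma 3.4.* Let $W=D\sqrt{1+\mu}$ and $P=\lceil5W\rceil$. Discrete Fourier inversion gives

$$\sum_k\mathrm{Po}_\mu(n+kP)=\frac1P\sum_{-P/2<l\le P/2}\exp\big(\mu(e^{2\pi\mathrm il/P}-1)\big)e^{-2\pi\mathrm iln/P}.$$

For $|n-\mu|\le W$, the left side is within $2e^{-2D}$ of $\mathrm{Po}_\mu(n)$ by (1). The $l$-th coefficient has modulus at most $P^{-1}e^{-8\mu l^2/P^2}$. Keeping $O(D^{3/2})$ terms therefore adds an error of at most $e^{-2D}$.

Let $q$ attain $R(\mu)$, and write $t/2\pi=p/q+\delta$ with $q|\delta|=\|qt/2\pi\|$. With $x=n-\mu$, the weight $w(n)$ is a product of a function of period $2q$, a linear phase, and $e^{\mathrm i\pi\delta x^2}$. The periodic factor is a sum of $2q$ exponentials. On $|x|\le W$, the last factor is within $e^{-2D}/2$ of its Taylor polynomial of degree $O(D+|\delta|W^2)$.

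In this polynomial, replace $x$ by $(e^{\mathrm ihx}-1)/(\mathrm ih)$, which differs from $x$ by at most $hW^2$. Some $h=e^{-\mathrm{poly}(D,W)}$ adds an error of at most $e^{-2D}/2$, and the result is a polynomial in $e^{\mathrm ihx}$ of the same degree. The product of these sums has error at most $e^{-D}$. Its number of terms is $O(D^{3/2}q(D+|\delta|W^2))\le D^CR(\mu)$. ☐

## C Decay of the characteristic function

### C.1 The quadratic part

*Proof of Lemma 3.5.* Assume $t\ne0$. For each $g\ge3$ with $a_{3g}\ge2$, let $r=\lfloor a_{3g}/2\rfloor$, so that $2r\le N/9$. Choose $r$ red pairs of points between $A_{3g}$ and $A_{3g-1}$, and $r$ blue pairs between $A_{3g}$ and $A_{3g-2}$, all disjoint.

Swapping the images of a pair $p$ adds a vector $z_p$ to row $3g$ and subtracts it from the other row. This vector is a difference of two coordinate vectors. We perform the swaps according to independent fair bits, $\xi_p$ for red pairs and $\eta_p$ for blue pairs, which leaves $\sigma$ uniform. Given $\sigma$, the only terms of $T$ that involve both colors are

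$$\sum_g\Big\langle\sum_{p\text{ red in }g}\xi_pz_p,\ \sum_{p\text{ blue in }g}\eta_pz_p\Big\rangle.$$

Let $\xi'$ be an independent copy of $\xi$, and put $Z^g=\sum_{p\text{ red in }g}(\xi_p-\xi_p')z_p$. Cauchy–Schwarz in $(\sigma,\eta)$, followed by Lemma 2.2, gives

$$|\varphi(t)|^2\le\mathbb E\prod_gF_g\le\prod_g(\mathbb EF_g)^{1/4},\qquad F_g=\mathbb E_{\xi,\xi'}\prod_{p\text{ blue in }g}\Big|\cos\frac{t\langle Z^g,z_p\rangle}2\Big|.\tag{7}$$

Fix $g$. Put $\zeta_j=e^{\mathrm itZ^g_j}$, and let $b_j'$ count the points of $B_j$ that are not images of red points of this triple. Condition on the bits and on these red images. If $j,j'$ are the columns of the images of a blue pair, then

$$\mathbb E|\zeta_j-\zeta_{j'}|^2\ge\frac2N\min_z\sum_jb_j'|\zeta_j-z|^2\ge\frac1N\sum_l\min(b_{2l-1}',b_{2l}')\,|\zeta_{2l-1}-\zeta_{2l}|^2.$$

We apply Lemma 2.2 to the blue pairs and use $\cos^4\le1-\sin^2$. This yields $\mathbb EF_g\le\mathbb E\prod_lf_l$, where

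$$f_l=\exp\Big(-\frac r{16N}\min(b_{2l-1}',b_{2l}')\,|\zeta_{2l-1}-\zeta_{2l}|^2\Big).$$

Given $\sigma$, each pair of bits $(\xi_p,\xi_p')$ affects at most two of the $f_l$. Finner's inequality [9] then gives $\mathbb E_{\xi,\xi'}\prod f_l\le\prod(\mathbb E_{\xi,\xi'}f_l^2)^{1/2}$. Each factor depends only on the preimages of its two columns, so Lemma 2.2 gives

$$\mathbb EF_g\le\prod_l(\mathbb Ef_l)^{1/4}.\tag{8}$$

Fix $l\ge2$ with $b_{2l}\ge2$, and put $\nu=rb_{2l}/N\ge\mu_{3g,2l}/3$. Let $L$ count the red pairs with one image in $B_{2l}$ and the other outside $B_{2l-1}\cup B_{2l}$. These two clusters contain at most $N/2$ points, so $\mathbb EL\ge\nu$. By (1), $\mathbb EL^2\le2\nu+4\nu^2$.

Let $\mathcal G$ be the event $\min(b_{2l-1}',b_{2l}')\ge b_{2l}/4$. Given the images of one counted pair, every other point is a red image with probability at most $1/9$. By Markov's inequality, $\mathcal G$ then has probability at least $5/9$. Thus $\mathbb E[L\mathbf 1_{\mathcal G}]\ge\nu/2$, and the Paley–Zygmund inequality gives

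$$\mathbb P\big(\mathcal G,\ L\ge\max(1,\nu/4)\big)\ge c\min(1,\nu).$$

Given $\sigma$ with $L\ge1$, the difference $Z^g_{2l-1}-Z^g_{2l}$ is a sum of $L$ independent copies of $\xi_p-\xi_p'$ and an independent remainder. Let $S$ be the sum of $L'=\min(L,\lceil t^{-2}\rceil)$ of these copies, and let $S'$ be an independent copy of $S$. With probability at least $c$ we have $\sqrt{L'}/2\le|S-S'|\le\sqrt{L'}$. Since $|t|\sqrt{L'}\le\sqrt{1+\pi^2}<2\pi$, this implies $|e^{\mathrm itS}-e^{\mathrm itS'}|^2\ge c\min(1,t^2L)$.

By the triangle inequality, $|\zeta_{2l-1}-\zeta_{2l}|^2\ge c\min(1,t^2L)$ with conditional probability at least $c$. Altogether,

$$1-\mathbb Ef_l\ge c\min(1,\nu)\min\big(1,\ \nu\min(1,t^2\max(1,\nu))\big)\ge c\min(1,t^2\nu^2).$$

We insert this into (8) and (7). Each term of $\Psi$ is at most the term of the cell $(3\lfloor i/3\rfloor,2\lfloor j/2\rfloor)$, and each such cell is used at most six times. ☐

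### C.2 The linear part

*Proof of Lemma 3.6(a).* Let $P=\bigcup_IA_i$ and $Q=\bigcup_JB_j$. For $x\in A_i\subset P$ put $u_x=a_i/\max_Ia_i$, and define $v_y$ on $Q$ likewise. Let $s_u^2,s_v^2$ be their variances under the uniform distributions on $P$ and $Q$. With $\nu=|P||Q|/N$ and $\omega=t\max_{I\times J}\mu_{ij}$, we have

$$\Gamma=\omega^2\nu s_u^2s_v^2.$$

Since $|\omega|\le c_0$, each of $\nu$, $\nu s_u^2$ and $\nu s_v^2$ is at least $\Gamma$. We may assume that $\Gamma\ge Cd$ with $C$ large.

By Lemma 3.5 we have $\Psi(t)=O(d)$. Lemma 3.3 with $\gamma=\ell$ therefore approximates the weight of the rectangle within $e^{-d}/2$, using some $m_0=O(d)$. Expand the $n_{ij}$ in that polynomial as sums of indicators $\mathbf 1\{\sigma(x)=y\}$, and put $P'=P\cap\sigma^{-1}(Q)$. Then $\varphi(t)$ is within $e^{-d}/2$ of a linear combination, with absolute coefficient sum $N^{O(d)}$, of terms

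$$\mathbb E\Big[\zeta\,\mathbf 1_{\mathcal E}\exp\Big(\mathrm i\omega\sum_{x\in P'}u_xv_{\sigma(x)}\Big)\Big].\tag{9}$$

Here $\mathcal E$ prescribes at most $2m_0$ values of $\sigma$. The factor $\zeta$ has modulus one and is determined by $P'$ and the values of $\sigma$ outside $P'$.

By (1), $|P'|\in[\nu/2,2\nu]$ except with probability $2e^{-c\Gamma}$. Order $P'$ at random and pair consecutive points. Let $S_u$ be the sum of $(u_x-u_{x'})^2$ over these pairs. Given its size, the ordered set $P'$ is an initial segment of a uniform ordering of $P$. For sizes in the above range, Lemma 2.2 therefore gives $\mathbb Ee^{-S_u}\le e^{-c\nu s_u^2}$. Treat $\sigma(P')$ in the same way. By Markov's inequality, except with probability $Ce^{-c\Gamma}$,

$$|P'|\le2\nu,\qquad S_u\ge c\nu s_u^2,\qquad S_v\ge c\nu s_v^2.$$

Condition on such sets and pairings, on $\sigma$ outside $P'$, and on $\mathcal E$. The rest of $\sigma$ is a uniform bijection. Discarding the pairs touched by $\mathcal E$ lowers $S_u$ and $S_v$ by at most $2m_0$, hence by at most half. Two distinct uniform points $y,y'$ among the unprescribed points of $\sigma(P')$ thus satisfy $\mathbb E(v_y-v_{y'})^2\ge S_v/(4\nu)\ge cs_v^2$.

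We average over swaps of the images within the remaining pairs of $P'$ and apply Lemma 2.2. The conditional mean of the exponential in (9) has modulus at most

$$\mathbb E\prod_{\{x,x'\}}\Big|\cos\frac{\omega(u_x-u_{x'})(v_{\sigma(x)}-v_{\sigma(x')})}2\Big|\le e^{-c\omega^2S_us_v^2}\le e^{-c\Gamma}.$$

Hence $e^{-d}<|\varphi(t)|\le e^{-d}/2+N^{O(d)}e^{-c\Gamma}$, which gives $\Gamma=O(d\log N)$. ☐

### C.3 Large cells

We use Weyl's estimate in the following form [12, Lemma 4.4]. Let $0<\delta<1/2$, and suppose that the average of $e^{2\pi\mathrm i(\alpha x^2+\beta x)}$ over $L$ consecutive integers has modulus at least $\delta$. Then some integer $1\le q\le C\delta^{-C}$ satisfies $\|q\alpha\|\le C\delta^{-C}/L^2$.

*Proof of Lemma 3.6(b).* Consider the blocks $\{2g-1,2g\}\times\{2l-1,2l\}$ with $R(\mu_{2g,2l})\ge d^2$. All their cells have mean at least $d^2$. By (1), all their margins are within a factor two of their means, except with probability $2N^2e^{-d^2/10}\le e^{-d}/2$. Condition on such margins and on all cells outside the blocks. The blocks are then independent.

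Fix a block and write $\mu=\mu_{2g,2l}$. If its row sums are $r_1,r_2$, its column sums are $r_1',r_2'$ and its total is $n$, then its lower right entry $X$ is hypergeometric with variance

$$\frac{r_1r_2r_1'r_2'}{n^2(n-1)}\in[c\mu,C\mu].$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [22]. Its law is therefore unimodal, with atoms $O(\mu^{-1/2})$. The block contributes $2X^2$ plus an affine function of $X$ to $T$.

Let $\rho$ be the modulus of the conditional characteristic function of this contribution, and assume $\rho>0$. By Chebyshev's inequality, restricting $X$ to an interval of length $C\sqrt{\mu/\rho}$ retains modulus $\rho/2$. Summation by parts then gives a subinterval on which the unweighted quadratic exponential sum has modulus at least $c\rho\sqrt\mu$. The length of this subinterval is at least $c\rho\sqrt\mu$, and the average over it has modulus at least $c\rho^{3/2}$.

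Weyl's estimate with $\alpha=t/\pi$ yields

$$R(\mu)\le2q+\mu\|qt/\pi\|\le C\rho^{-C}.$$

Since $R(\mu)\ge d^2$ is large, $\rho\le R(\mu)^{-c}$. Multiplying over the blocks gives

$$e^{-d}<|\varphi(t)|\le e^{-d}/2+\prod R(\mu_{2g,2l})^{-c},$$

and taking logarithms completes the proof. ☐
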